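\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\A}{\bm{A}}
\newcommand{\B}{\bm{B}}
\newcommand{\Cm}{\bm{C}}
\newcommand{\Gm}{\bm{G}}
\newcommand{\I}{\bm{I}}
\newcommand{\J}{\bm{J}}
\newcommand{\Lm}{\bm{L}}
\newcommand{\W}{\bm{W}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\zero}{\bm{0}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Wh}{\W^{\frac12}}

\title{A Short Proof and a Correction of the Recovery Theorem for Deep Image Prior in the Kernel Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep image prior (DIP) reconstructs an image by fitting an untrained network to its measurements. A theorem of Liang, Bell, Qu, Wang, and Ravishankar describes the final error of this procedure when the neural tangent kernel is constant, and gives conditions for exact recovery. We derive all parts of that theorem, in corrected form, from one observation: each iterate is a fixed linear function of its own measurements. The proof uses no change of variables, matrix series, or alternating projections, and it treats singular and non-singular kernels together. The correction is unavoidable. With Euclidean projectors the printed statement is false, as examples in dimensions two and three show. It holds word for word when the projectors are orthogonal in the inner product induced by the kernel. We prove this version with necessary and sufficient conditions, for the full range of learning rates, and with no rank assumption on the forward operator. We also determine exactly which kernels and forward operators satisfy the Euclidean version.
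\end{abstract}

\section{Introduction}

Many imaging systems record fewer measurements than there are pixels to recover. Accelerated magnetic resonance imaging (MRI) and sparse-view computed tomography are typical examples. The missing information must then come from a prior. In deep image prior (DIP)~\cite{ulyanov}, it comes from the architecture of a convolutional network that is fitted to a single set of measurements, without training data.

The neural tangent kernel (NTK)~\cite{jacot} makes this procedure accessible to analysis. If the kernel stays constant during training, the network output follows a linear recursion. This model has been used to relate DIP to non-local filtering~\cite{tachella} and to explain denoising by convolutional generators~\cite{hs-denoise}. Heckel and Soltanolkotabi~\cite{hs-cs} used it to bound the reconstruction error under Gaussian measurements. Their starting point is the classical fact that gradient descent on a least-squares problem, or Landweber iteration, converges from zero to the solution of minimum norm~\cite{landweber,clason}.

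Liang et al.~\cite[Thm.~1]{liang} treated general forward operators of full row rank and allowed the kernel to be singular. Their theorem locates the limiting error for a non-singular kernel, gives a formula for it for a singular kernel, and states a condition for exact recovery. It is restated in the tutorial~\cite[Thm.~2]{tutorial} and discussed in the survey~\cite[Sec.~3.3]{arridge}. The proof occupies three appendices of~\cite{liang}. Throughout, we refer to the arXiv version of that paper.

In this work, we give a much shorter proof. It also shows that the orthogonality condition printed in~\cite{liang} lacks a factor, namely the pseudoinverse of the kernel. We are not aware of an earlier correction.

\subsection{Contributions}

\noindent $\bullet$ We prove the corrected recovery theorem using only elementary linear algebra. A single equivalence yields both the convergence of the iterates and the recovery conditions. Those conditions turn out to be necessary as well as sufficient.

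\noindent $\bullet$ We show that the printed theorem cannot be proved with Euclidean projectors, by giving counterexamples to each of its three parts.

\noindent $\bullet$ We characterize the kernels and forward operators for which the Euclidean statement is valid. They include the incoherent case and the circulant MRI model considered in~\cite{liang}.

\subsection{Organization}
Section~\ref{sec:main} introduces the model, states the theorem, and relates it to the printed version. Section~\ref{sec:discussion} compares our argument with earlier ones, and Section~\ref{sec:conclusions} concludes. The proofs are in the appendices.

\section{Image Recovery in the Kernel Regime}
\label{sec:main}

\subsection{Reconstruction Problem and Training Dynamics}
Let $\x\in\mathbb{R}^q$ be an image, $\A\in\mathbb{R}^{p\times q}$ a forward operator, and $\y=\A\x$ the measurements. DIP applies gradient descent to $\frac12\|\A\z-\y\|_2^2$, where $\z$ is the output of a network and the variables are its weights. In the kernel regime, the output evolves according to
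\begin{equation}\label{eq:update}
\z_{t+1}=\z_t+\eta\W\A^T(\y-\A\z_t),\qquad \z_0=\zero.
\end{equation}
Here $\eta>0$ is the learning rate, and the NTK $\W\in\mathbb{R}^{q\times q}$ is symmetric and positive semidefinite. As in~\cite{liang}, all results concern the recursion~\eqref{eq:update}.

We write $R(\cdot)$ and $N(\cdot)$ for range and null space, $\dagger$ for the Moore--Penrose pseudoinverse, $\|\cdot\|$ for the spectral norm, and $P_V$ for the Euclidean orthogonal projector onto a subspace $V$. We set
\[
\B:=\Wh\A^T\A\Wh,\qquad \K:=N(\A)\cap R(\W).
\]
Thus $\K$ consists of the images that the kernel can represent but the measurements cannot detect.

\subsection{The Recovery Theorem}

\begin{theorem}\label{thm:main}
Let $\A\in\mathbb{R}^{p\times q}$ be arbitrary, let $\y=\A\x$, and suppose that $\eta>0$ and $\eta\|\B\|<2$. Then the iterates~\eqref{eq:update} converge to a limit $\z^\infty$ with the following properties.
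\begin{itemize}
\item[(a)] If $\W$ is non-singular, then $\z^\infty-\x\in N(\A)$. This error is nonzero if and only if $P_{N(\A)}\W^{-1}\x\neq\zero$.
\item[(b)] For $\W$ of any rank, the formula
\begin{equation}\label{eq:formula}
\z^\infty-\x=-P_{N(\W)}\x+\Wh(\A\Wh)^\dagger\A P_{N(\W)}\x
\end{equation}
holds if and only if
\begin{equation}\label{eq:condition}
P_{\K}\W^\dagger\x=\zero.
\end{equation}
\item[(c)] For $\W$ of any rank, $\z^\infty=\x$ if and only if $\x\in R(\W)$ and \eqref{eq:condition} holds.
\end{itemize}
\end{theorem}

The idea of the proof is to look at the matrix $\Lm:=\Wh(\A\Wh)^\dagger$ that appears in~\eqref{eq:formula}. It recovers an image $\vv$ from $\A\vv$ exactly when $\vv\in R(\W\A^T)$. Every iterate is such an image, so it suffices to follow the measurements $\A\z_t$. Condition~\eqref{eq:condition} says that $P_{R(\W)}\x$ is such an image too. Appendix~\ref{app:main} contains the complete argument.

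\subsection{Relation to the Printed Statement}
\label{sec:printed}
Under the additional assumption that $\A$ has full row rank, \cite[Thm.~1]{liang} makes three assertions.
\begin{itemize}
\item[(i)] For non-singular $\W$, the error belongs to $N(\A)$, and it is nonzero whenever $P_{N(\A)}\x\neq\zero$.
\item[(ii)] For singular $\W$, the condition $P_{\K}\x=\zero$ implies~\eqref{eq:formula}.
\item[(iii)] For singular $\W$, the conditions $P_{\K}\x=\zero$ and $\x\in R(\W)$ imply $\z^\infty=\x$.
\end{itemize}
These conditions test $\x$ where Theorem~\ref{thm:main} tests $\W^\dagger\x$. The difference is a choice of inner product. Define
\[
\langle\uu,\vv\rangle_{\W}:=\uu^T\big(\W^\dagger+P_{N(\W)}\big)\vv .
\]
For $\uu\in N(\W)$ this equals $\uu^T\vv$, so the orthogonal projector onto $N(\W)$ is the Euclidean one. For $\uu\in\K$ it equals $\uu^T\W^\dagger\vv$, so the orthogonal projection of $\x$ onto $\K$ vanishes exactly when~\eqref{eq:condition} holds. Also, $\K=N(\A)$ if $\W$ is non-singular. Therefore, \emph{Theorem~\ref{thm:main} gives (i)--(iii) word for word when their projectors are orthogonal for $\langle\cdot,\cdot\rangle_{\W}$.}

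\subsection{Examples with Euclidean Projectors}
\label{sec:examples}
The proof in~\cite{liang} uses Euclidean projectors, and with that reading the statement is false. Take
\[
\A=\begin{bmatrix}1&0\end{bmatrix},\qquad
\W=\begin{bmatrix}1&1\\1&2\end{bmatrix},\qquad \eta=1 .
\]
Then $\W$ is positive definite and $\|\B\|=\A\W\A^T=1$. The first step gives $\z_1=(x_1,x_1)^T$. This fits the data, so $\z^\infty=\z_1$. The image $\x=(1,1)^T$ is thus recovered exactly, although $P_{N(\A)}\x=(0,1)^T$. This contradicts the second half of~(i).

Now append a zero column to $\A$, and a zero row and column to $\W$. The kernel becomes singular, $\K$ is spanned by $(0,1,0)^T$, and $\z^\infty=(x_1,x_1,0)^T$. The image $\x=(1,0,0)^T$ lies in $R(\W)$ and satisfies $P_{\K}\x=\zero$. Both (ii) and (iii) predict zero error, but the error is $(0,1,0)^T$.

The next result identifies all cases in which the Euclidean reading is valid.

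\begin{corollary}\label{cor:euclid}
Fix $\A$, $\W$, and $\eta$ as in Theorem~\ref{thm:main}. Assertions (i)--(iii), with Euclidean projectors, hold for every $\x\in\mathbb{R}^q$ if and only if $\W\K\subseteq\K$.
\end{corollary}

We prove this in Appendix~\ref{app:euclid}. The criterion is met when $\K=\{\zero\}$, which is the incoherent case discussed in~\cite{liang,arridge}. It is also met when $\W$ commutes with $\A^T\A$, since $\W$ then preserves both $N(\A)$ and $R(\W)$. This covers single-coil MRI with a circulant kernel, the setting of~\cite[Cor.~1]{liang}.

\section{Discussion of Results}
\label{sec:discussion}

The argument in~\cite[Apps.~A, D, E]{liang} changes variables by $\W^{-\frac12}:=(\Wh)^\dagger$ and follows two error sequences. It sums a geometric series in $\I-\eta\B$ with $\B$ possibly singular, and then divides into cases by the rank of $\W$. The singular case further requires an expansion into products of projectors and the convergence of alternating projections. Appendix~\ref{app:main} needs none of these steps.

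The factor $\W^\dagger$ is lost only at the end of each case in~\cite{liang}. That proof arrives at the condition $\W^{-\frac12}\x\perp N(\B)\cap R(\W)$. Since $N(\B)\cap R(\W)=\W^{-\frac12}\K$, this is equivalent to~\eqref{eq:condition}, so the correct condition is implicit there. The invalid step is its replacement by $\x\perp\K$. The analysis of noisy measurements in~\cite[Thm.~2]{liang} does not use that step.

The shortest earlier argument that we know for a related result is in~\cite[Sec.~3]{hs-cs}, and is repeated in~\cite{tutorial}. It writes the output as $\J\bm{c}$, quotes the minimum-norm property of gradient descent, and expresses the error through a projector in parameter space. It assumes that $\J$ has full row rank, which corresponds to a non-singular kernel. One can extend it to a proof of Theorem~\ref{thm:main}. To do so, one lifts the recursion and $P_{R(\W)}\x$ to parameter space, proves or quotes the convergence of Landweber iteration for possibly inconsistent systems, and translates the projector condition back to images. Our proof dispenses with the passage to parameter space and back, and quotes no convergence theorem. The equivalence~\eqref{eq:key}, which identifies the recoverable images, also gives the iterates in closed form.

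The individual ingredients are standard. The residual recursion appears, for example, in~\cite[App.~G]{hs-denoise}. The observation that gradient iterates remain in the span of the data is used in~\cite[Sec.~5]{zhang}. The limit $\Lm\y$ is the classical Landweber limit~\cite[Ch.~7]{clason} in a weighted norm, and we do not claim it as new. Our contributions are the short derivation of the whole theorem, the correction, and Corollary~\ref{cor:euclid}.

\section{Conclusions}
\label{sec:conclusions}
With a constant kernel and zero initial output, DIP recovers exactly the images in $R(\W\A^T)$. The recovery theorem of~\cite{liang} follows in a few lines, provided that orthogonality is measured in the kernel's inner product. Euclidean orthogonality can be used instead precisely when the kernel preserves $N(\A)\cap R(\W)$. In particular, a non-singular kernel can exactly recover an image that has a nonzero component in $N(\A)$.

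\appendices

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Let $\Gm:=\A\W\A^T$ and $\Lm:=\Wh(\A\Wh)^\dagger$. For any real matrix $\Cm$, the singular value decomposition shows that $\Cm^\dagger=\Cm^T(\Cm\Cm^T)^\dagger$, that $\Cm^\dagger\Cm\Cm^T=\Cm^T$, and that $\|\Cm\Cm^T\|=\|\Cm^T\Cm\|$. Taking $\Cm=\A\Wh$ gives $\|\Gm\|=\|\B\|$ and
\[
\Lm=\W\A^T\Gm^\dagger,\qquad \Lm\A\,\W\A^T=\W\A^T .
\]
These two identities give, respectively, the forward and backward implications in
\begin{equation}\label{eq:key}
\Lm\A\vv=\vv\quad\Longleftrightarrow\quad\vv\in R(\W\A^T).
\end{equation}

\emph{Apply \eqref{eq:key} to the iterates.} Each step of~\eqref{eq:update} adds a vector of $R(\W\A^T)$ to $\z_t$ and multiplies the residual $\y-\A\z_t$ by $\I-\eta\Gm$. Since $\z_0=\zero$,
\[
\z_t=\Lm\A\z_t=\Lm\y-\W\A^T\Gm^\dagger(\I-\eta\Gm)^t\y .
\]
In an eigenbasis of $\Gm$, the matrix $\Gm^\dagger(\I-\eta\Gm)^t$ is diagonal. Its entries are $0$ or $(1-\eta\lambda)^t/\lambda$, where $\lambda$ is a positive eigenvalue of $\Gm$. They tend to zero because $0<\eta\lambda<2$. Hence $\z_t\to\z^\infty=\Lm\A\x$.

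\emph{Apply \eqref{eq:key} to the image.} Since $\x=P_{N(\W)}\x+\W\W^\dagger\x$,
\[
\z^\infty-\x=(\Lm\A-\I)P_{N(\W)}\x+(\Lm\A-\I)\W\W^\dagger\x .
\]
The first term is the right side of~\eqref{eq:formula}. By~\eqref{eq:key}, the second vanishes if and only if $\W\W^\dagger\x=\W\A^T\uu$ for some $\uu$, that is,
\[
\W^\dagger\x\in R(\A^T)+N(\W)=\big(N(\A)\cap R(\W)\big)^\perp .
\]
This is~\eqref{eq:condition}, which proves (b).

Exact recovery requires $\x\in R(\W)$, since $\z^\infty\in R(\W)$. For such $\x$, formula~\eqref{eq:formula} reads $\z^\infty=\x$, so (b) gives (c).

Finally, letting $t\to\infty$ in~\eqref{eq:update} gives $\W\A^T\A(\z^\infty-\x)=\zero$. For non-singular $\W$, the error therefore lies in $N(\A^T\A)=N(\A)$. The rest of (a) is (c) with $R(\W)=\mathbb{R}^q$ and $\K=N(\A)$. \hfill$\square$

\section{Proof of Corollary~\ref{cor:euclid}}
\label{app:euclid}

Condition~\eqref{eq:condition} says that $\x\in(\W^\dagger\K)^\perp$, while the printed condition says that $\x\in\K^\perp$. The maps $\W$ and $\W^\dagger$ are mutually inverse on $R(\W)$, which contains $\K$. Hence these two orthogonal complements have the same dimension.

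If $\W$ is non-singular, Theorem~\ref{thm:main}(a) shows that (i) holds for all $\x$ exactly when $(\W^\dagger\K)^\perp\subseteq\K^\perp$. If $\W$ is singular, Theorem~\ref{thm:main}(b) shows that (ii) holds for all $\x$ exactly when the reverse inclusion holds, and (iii) is a special case of (ii). By equality of dimensions, either inclusion is equivalent to $\W^\dagger\K=\K$, and so to $\W\K=\K$. As $\W$ is injective on $\K$, this is equivalent to $\W\K\subseteq\K$. \hfill$\square$

\end{document}
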